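# Memory-Optimal Certified Unlearning in Decentralized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The right to be forgotten obliges a decentralized federated learning (DFL) system to remove deleted data from a shared model, ideally without revisiting the data that remain. Wu et al. do this in dimension $d$ with a noisy Newton step computed from $O(d^2)$ stored numbers. When a fraction $r$ of the data is deleted, their excess risk bound has order $r+r^2\sqrt{d\ln(1/\delta)}/\epsilon$. We determine, up to logarithmic factors, the best risk attainable with a given amount of memory. Consider smooth strongly convex losses with Lipschitz Hessians and bounded condition numbers, and an unlearner that reads $k$ stored records and $s\ge d\cdot\mathrm{polylog}$ stored bits. For all $\epsilon\in[0,1]$ and $\delta\in(0,1/4]$, the minimax excess risk is
$$\widetilde\Theta\left(r^2\Big(1+\frac{d\,\min\{d,1/r\}}{(k+1)\,s}\Big)\right).$$
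In particular, $\widetilde O(d\min\{d,1/r\})$ bits, no retained records and one broadcast suffice for the risk $O(r^2)$ of retraining, with $\epsilon=0$. No record-free scheme reaches this risk with substantially less memory.

**Index Terms:** machine unlearning, decentralized learning, memory lower bounds.

## I. Introduction

In decentralized federated learning, clients fit a common model by talking to their neighbors in a graph, and no server takes part. Data protection law allows users to withdraw their records after training. Certified unlearning makes the resulting obligation precise: the updated model must be statistically close to a model trained without those records.

Wu et al. [1] gave a certified scheme for DFL that keeps a Hessian in place of the training history. Suppose each client holds $n$ records and deletes $m$ of them. For losses that are $\lambda$-strongly convex, smooth and $L$-Lipschitz, with $M$-Lipschitz Hessians, their main result is an $(\epsilon,\delta)$ certificate with excess empirical risk
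$$O\left(\frac{mL^2}{(n-m)\lambda}+\frac{\sqrt{d\ln(1/\delta)}\,ML^3m^2}{\lambda^3n^2\epsilon}\right).\tag{1}$$
Put $r=m/n$. Retraining has risk $O(L^2r^2/\lambda)$, but it reads all the retained data. Three difficulties stand between these two results.

**(1) Noise grows with the dimension.** A Newton step leaves a residual in an unknown direction. Masking it takes noise in all $d$ directions, with a scale proportional to $1/\epsilon$.

**(2) Retained data are expensive to reach.** Further optimization shrinks the residual, but every full pass involves every client.

**(3) The necessary memory is unknown.** The minimax analysis in [3] lets the unlearner store the whole dataset. It does not tell us whether $d^2$ numbers are needed, or whether they are enough.

**Our Contributions.**

- We give a scheme that stores random models and filters them when a request arrives. It attains the risk of retraining, up to condition numbers, with a $(0,\delta)$ certificate. It uses $\widetilde O(d\min\{d,1/r\})$ bits and no retained records. The certificate is exact when $r\ge1/d$ (Theorems 1 and 2).
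- With only $\widetilde O(d)$ bits, the same scheme has risk $O(L^2r/\lambda)$, with an absolute constant. This removes the second term of (1) and reduces the memory from quadratic to nearly linear.
- We prove a lower bound for all learning and unlearning algorithms (Theorem 3). It matches our upper bound up to logarithmic factors, for any number of stored records and any number of bits above $\widetilde O(d)$ (Corollary 1).

## II. Related Work

**Machine unlearning.** The Newton update of [1] goes back to Guo et al. [4] and Sekhari et al. [2]. The closest utility result is by Regehr, Kamath and Lowy [3]. With unrestricted storage, they show that the optimal deletion penalty in population risk has order $r^2$ for $\epsilon\lesssim d$. They also sharpen the Newton penalty to $r^2+d^2r^4/\epsilon^2$ for $\delta=0$. With Gaussian noise, the analogous bound is $r^2+dr^4\ln(1/\delta)/\epsilon^2$. Other methods avoid the dimension term by optimizing over the retained data [5], [6].

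**Unlearning with limited information.** Huang and Canonne [7] analyze schemes based on differential privacy that keep no side information. Cherapanamjeri et al. [8] prove space lower bounds in terms of the eluder dimension. Radić et al. [9] bound what particular learners must memorize. Cheng et al. [10] and Xie et al. [11] study prescribed side information, such as a Hessian or a subsample. Our lower bound lets the designer choose both the learner and the stored state. Like [8] and [9], it replays many requests against a single state. To our knowledge, matching memory–risk bounds for the present loss class are new even for a single client.

**Decentralized unlearning.** Besides [1], certified methods rely on stored gradients [12], random walks with further training [13], or checkpoints [14].

**Techniques we build on.** Training on parts of the data to ease deletion is the idea of SISA [15], which retrains the affected parts. Our bias–variance argument follows the analysis of model averaging by Zhang, Duchi and Wainwright [16]. Ullah et al. [17] unlearn by rejection sampling and recompute after a rejection. Reweighting a Gibbs measure by the loss on the deleted data appears in [18], [19], and our temperature is of the kind used for private optimization in [20]. The corrected objective (6) is a version of the surrogate in [21] and the control variate in [22], with several reference points. Related corrections are used for unlearning in [11], [23].

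## III. Problem Formulation

### A. Decentralized Learning

There are $N$ clients on a connected graph. The spectral assumption of [1] implies connectivity, and we need nothing more. As in [1], a message reaches everyone by flooding, so the clients can compute network-wide sums.

Client $i$ holds a set $S_i$ of records, and $S=\bigcup_iS_i$. A record $\xi$ has an identifier of $O(\log|S|)$ bits and a loss $F(\cdot,\xi):\mathbb R^d\to\mathbb R$. For any nonempty set $S$ of records, write
$$f_S(x)=\frac1{|S|}\sum_{\xi\in S}F(x,\xi),\qquad x_S=\arg\min_x f_S(x),\qquad \Delta_S(x)=f_S(x)-f_S(x_S).$$
When all clients hold $n$ records, as in the analysis of [1], $\mathbb E\Delta_S$ is the quantity bounded in (1).

**Assumption 1.** Every loss is $\lambda$-strongly convex and $\mu$-smooth, with an $M$-Lipschitz Hessian. Moreover, $\|\nabla F(x,\xi)-\nabla F(x,\xi')\|\le2L$ for all $x,\xi,\xi'$.

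The last condition follows from the $L$-Lipschitz assumption of [1]. We use this weaker form because no function on all of $\mathbb R^d$ is both Lipschitz and strongly convex. Ridge-regularized logistic regression with bounded features satisfies Assumption 1. The two *condition numbers* are
$$\kappa=\mu/\lambda,\qquad \nu=ML/\lambda^2 .$$

We use the standard inequalities [25, §2.1]
$$\frac\lambda2\|x-x_S\|^2\le\Delta_S(x)\le\min\Big\{\frac\mu2\|x-x_S\|^2,\ \frac{\|\nabla f_S(x)\|^2}{2\lambda}\Big\},\tag{2}$$
$$\frac1{|S|}\sum_{\xi\in S}\|\nabla F(x,\xi)-\nabla F(x_S,\xi)\|^2\le2\mu\,\Delta_S(x).\tag{3}$$
Let $x^\circ$ minimize one fixed public loss from the data universe. Then $\|\nabla f_S(x^\circ)\|\le2L$ for every $S$, so
$$\|x^\circ-x_S\|\le2L/\lambda,\qquad\Delta_S(x^\circ)\le2L^2/\lambda.\tag{4}$$

### B. Decentralized Unlearning

Fix a public deletion budget $r\in(0,1/2]$. A *request* is a set $U\subseteq S$ with $\rho:=|U|/|S|\le r$. It may be spread over the clients in any way. It may depend on the data, but not on the algorithm's random choices. Put $R=S\setminus U$.

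A learner $\mathcal A$ outputs the clients' models and a statistic $T(S)$. An unlearner $\mathcal G$ outputs updated models, whose average we denote by $\widetilde x$.

**Definition 1** (after [1], [2]). The pair $(\mathcal A,\mathcal G)$ is *$(\epsilon,\delta)$-certified* if, for all $S$, all requests $U$ and all measurable $W$,
$$\mathbb P\big(\mathcal G(U,\mathcal A(S),T(S))\in W\big)\le e^\epsilon\,\mathbb P\big(\mathcal A(R)\in W\big)+\delta,$$
and the same inequality holds with the two probabilities exchanged.

**Definition 2.** The pair has *memory $(k,s)$* if $\mathcal G$ reads only the records in $U$, a string $\omega\in\{0,1\}^s$, and at most $k$ records of $S$ at positions determined by $\omega$. The string is computed before the request and may be any randomized function of $S$. Any part of the trained model that $\mathcal G$ uses counts toward $\omega$.

Throughout, $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log(\kappa d|S|/(r\delta))$. The constants in $O(\cdot)$ are absolute unless we say that $\kappa$ and $\nu$ are bounded.

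## IV. Memory-Optimal Decentralized Unlearning Framework

### A. Decentralized Learning Process

The learner stores random models, which we call *anchors*. Its parameters are $r$, a number $\delta\in[0,1)$, and integers $k\ge0$ and $1\le a\le\kappa/r^2$. Define
$$\eta=\min\{\delta,\ r^2/\kappa\},\qquad\iota=\ln(4/\eta),\qquad D=\min\{1/r,\ d\iota\},$$
with $\iota=\infty$ if $\delta=0$.

**Step 1 (Anchor distribution).** Choose a law $P_S$ on $\mathbb R^d$ and a number $\ell$ as follows.

- *Case I: $1/r\le d\iota$.* Let $b=\lfloor1/(2r)\rfloor$. Then $P_S$ is the law of the minimizer of the average loss of $b$ independent uniform records of $S$. Put $\ell=\lceil4a+32\ln(1/r)\rceil$.
- *Case II: $1/r>d\iota$.* Let $\beta=\lambda/(64\iota r^2L^2)$. Then $P_S$ has density proportional to $e^{-\beta f_S}$. Put $\ell=\lceil18a+72\iota\rceil$.

**Step 2 (Anchor collection).** Draw $y_1,\dots,y_\ell$ independently from $P_S$. Every client stores them, together with $|S|$. In Case I, also store the identifiers of the records used for each anchor. In Case II, draw one more anchor $y_0$, and store it with the differences $f_S(y_j)-f_S(y_0)$.

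**Step 3 (Optional records).** If $k\ge1$, mark $k$ independent uniform records of $S$. They stay with their owners. Store the sums $\sum_{\xi\in S}\nabla F(y_j,\xi)$ for $1\le j\le\ell$.

**Step 4 (Output).** The stored items form $T(S)$. The trained model $\mathcal A(S)$ is the output of Algorithm 1 on the empty request.

### B. Decentralized Unlearning for Sample-Level Removal

**Filtering the anchors.** The aim is to turn samples of $P_S$ into samples of $P_R$. Let
$$p_j=\begin{cases}\dfrac{\mathbf 1\{y_j\text{ used no record of }U\}}{2(1-\rho)^b}&\text{in Case I},\\[3mm]\min\{1,\ e^{w(y_j)-w(y_0)-1}\}&\text{in Case II},\end{cases}\tag{5}$$
where $w=\beta(f_S-f_R)$. For nonempty $U$ we have $w=\frac{\beta\rho}{1-\rho}(f_U-f_S)$. Thus $U$ and $T(S)$ determine every $p_j$.

**Combining the survivors.** Given anchors $v_1,\dots,v_a$ and records $\zeta_1,\dots,\zeta_t$ with $t\ge1$, put
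$$c(\xi)=\frac1a\sum_{j=1}^a\nabla F(v_j,\xi),\qquad\bar c=\frac1a\sum_{j=1}^a\nabla f_R(v_j),$$
$$h(x)=\frac1t\sum_{i=1}^t\big[F(x,\zeta_i)+\langle\bar c-c(\zeta_i),x\rangle\big].\tag{6}$$
The vector $\bar c$ is obtained by subtracting the gradients on $U$ from the stored sums.

> **Algorithm 1: Unlearning by filtering anchors**
>
> 1. Each requesting client floods the size of its request and its contribution to (5). In Case I this is the list of anchors it hits. In Case II it is its total deleted loss at each anchor. One client floods the random numbers used below.
> 2. Accept each $y_j$, $1\le j\le\ell$, independently with probability $p_j$. If fewer than $a$ are accepted, every client returns $x^\circ$. Otherwise let $v_1,\dots,v_a$ be the first $a$ accepted anchors.
> 3. Discard the marked records that lie in $U$. Keep each other marked record independently with probability $1/(2(1-\rho))$. Call the kept records $\zeta_1,\dots,\zeta_t$.
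> 4. If $t=0$, let $z=\frac1a\sum_jv_j$. Otherwise let $z=\arg\min h$.
> 5. Every client returns $z$ if $\|z-x^\circ\|\le4L/\lambda$, and $x^\circ$ otherwise.

### C. Decentralized Unlearning for Client-Level Removal

Removing client $i$ is the request $U=S_i$. The client takes part in the protocol once and then leaves. For equal local sizes, $r=1/N$ suffices. Removing a class is handled in the same way. All our upper bounds cover these requests.

### D. Storage and Communication

For $\delta>0$, Lemma 5 shows that the state consists of $k$ records and $\widetilde O(ad+k)$ bits. If $k=0$, each requesting client floods $O(\ell)$ numbers once, and everything else is local. If $k\ge1$, the requesting clients also flood their deleted gradients, and the owners of the kept records jointly minimize (6).

**Remark 1 (Training cost).** Our learner computes $\ell$ anchors, while that of [1] computes one model. Like [1], we treat minimization as exact in the utility analysis. Replacing it by a fixed deterministic solver does not affect the certificate. We also treat sampling as exact, although total variation error $\eta/(20(\ell+1))$ per draw fits within the slack of the proofs. Such draws take $\mathrm{poly}(d,\kappa,\log(\ell/\eta))$ evaluations of $f_S$ and $\nabla f_S$ once $x_S$ is known [26].

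### E. Comparison with Previous Work

The table takes $\kappa$ and $\nu$ to be bounded. It omits the factor $L^2/\lambda$ and, for [3], the sampling error.

| Scheme | State used | Certificate | Risk |
|---|---|---|---|
| Wu et al. [1] | $O(d^2)$ numbers | $(\epsilon,\delta)$ | $r+r^2\sqrt{d\ln(1/\delta)}/\epsilon$ |
| Newton step, sharpened [3] | $O(d^2)$ numbers | $(\epsilon,0)$ | $r^2+d^2r^4/\epsilon^2$ |
| Retraining | all records | $(0,0)$ | $r^2$ |
| Ours, $a=1$, $k=0$ | $\widetilde O(d)$ bits | $(0,\delta)$ | $\min\{r,\ d\iota r^2\}$ |
| Ours, $a=\lceil D\rceil$, $k=0$ | $\widetilde O(d\min\{d,1/r\})$ bits | $(0,\delta)$ | $r^2$ |

**1. Certificate.** We obtain $\epsilon=0$, where the Newton bounds diverge.

**2. Utility.** Our bound with $k=0$ never exceeds (1) by more than an absolute constant, whatever $\kappa$ and $\nu$ are. For bounded condition numbers, it also improves on the sharpened Gaussian Newton bound once $r\gg\epsilon/\sqrt{d\ln(1/\delta)}$.

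**3. Storage.** Up to logarithms, we store less than a Hessian when $r\gg1/d$. When $r\le1/d$, Theorem 3 shows that a record-free scheme needs $\Omega(d^2)$ bits to match retraining. Hence no summary of size $\widetilde O(d)$, including the Fisher summary proposed in [1], can do so in the worst case.

## V. Theoretical Results

### A. Strongly Convex Loss

Fix $S$ and a request $U$, and let Assumption 1 hold. We compare Algorithm 1 with an *ideal experiment* that depends only on $R$. It draws $v_1,\dots,v_a$ from $P_R$, a number $t\sim\mathrm{Bin}(k,1/2)$, and uniform records $\zeta_1,\dots,\zeta_t$ of $R$, all independently. It then runs lines 4 and 5.

**Lemma 1.** The function $f_S-f_R$ is $2rL$-Lipschitz, $\|x_S-x_R\|\le2rL/\lambda$, and for every $x$,
$$\Delta_S(x)\le2\Delta_R(x)+4r^2L^2/\lambda .$$

*Proof.* The first claim follows from $f_S-f_R=\rho(f_U-f_R)$. It gives $\|\nabla f_R(x_S)\|\le2rL$, which implies the second. By (2), every $u$ satisfies $2rL\|u-x_R\|\le\Delta_R(u)+2r^2L^2/\lambda$. Apply this with $u=x$ and $u=x_S$ in
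$$\Delta_S(x)\le\Delta_R(x)-\Delta_R(x_S)+2rL\big(\|x-x_R\|+\|x_S-x_R\|\big).\qquad\square$$

**Lemma 2 (Filtering).** In Case I, the output law of Algorithm 1 is a mixture of the point $x^\circ$ and the ideal output. The weight of $x^\circ$ is $\mathbb P(\mathrm{Bin}(\ell,1/2)<a)\le r^2$. In Case II, the outcome of lines 2 and 3 is within total variation distance $0.4\eta$ of the ideal draws.

*Proof.* Each marked record is kept with probability exactly $1/2$, and a kept record is uniform on $R$. The records are independent of each other and of the anchors. So line 3 has the ideal law. For line 2 we use the Chernoff bound: a binomial variable with mean $u\ge2a$ is smaller than $a$ with probability at most $e^{-u/8}$.

*Case I.* An anchor avoids $U$ with probability $(1-\rho)^b\ge1-br\ge1/2$. Hence $p_j\le1$, and the anchor is accepted with probability exactly $1/2$. Given acceptance, its $b$ records are independent and uniform on $R$, so it has law $P_R$. The anchors are independent, and the Chernoff bound with $u=\ell/2$ finishes this case.

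*Case II.* We use the following concentration inequality [27, Prop. 5.4.1 and Cor. 5.7.2]. If a density on $\mathbb R^d$ is proportional to $e^{-\phi}$ with $\nabla^2\phi\succeq c_0I$, and $w$ is $L_0$-Lipschitz, then
$$\mathbb Ee^{u(w-\mathbb Ew)}\le e^{u^2L_0^2/(2c_0)}\qquad\text{for all real }u.$$
Here $c_0=\beta\lambda$, and $L_0=2\beta rL$ by Lemma 1. Adding a constant to $w$ does not change (5), so assume $\mathbb E_{P_S}w=0$. Then $\mathbb E_{P_S}e^{uw}\le e^{u^2/(32\iota)}$. Taking $u=\pm8\iota$ gives
$$P_S(w>\tfrac12)\le\eta^2/16,\qquad P_S(w<-\tfrac12)\le\eta^2/16 .$$
Next, $dP_R/dP_S=e^w/\mathbb E_{P_S}e^w\le e^w$ by Jensen's inequality. Therefore
$$P_R(w>\tfrac12)\le e^{-(8\iota-1)/2}\,\mathbb E_{P_S}e^{8\iota w}\le\sqrt e\,\eta^2/16 .$$

Condition on a value of $y_0$ with $|w(y_0)|\le1/2$. This excludes an event of probability at most $\eta^2/8$. The $\ell$ trials are now independent, and each accepts with probability at least $e^{-2}(1-\eta^2/16)\ge1/9$. So fewer than $a$ accept with probability at most $e^{-\iota}=\eta/4$.

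An accepted anchor has law proportional to $\psi\,dP_R$, where $\psi=\min\{1,e^{w(y_0)+1-w}\}$. We have $\psi\le1$ everywhere and $\psi=1$ on $\{w\le1/2\}$. This law is thus within $1-\mathbb E_{P_R}\psi\le\sqrt e\,\eta^2/16$ of $P_R$ in total variation. Since $a\le1/\eta$ and $\eta\le1/4$, the total distance is at most
$$\frac{\eta^2}8+\frac\eta4+\frac{a\sqrt e\,\eta^2}{16}\le0.4\eta.\qquad\square$$

A single anchor may be much less accurate than the retrained model. Its mean gradient, however, is only of order $r$.

**Lemma 3 (One anchor).** Let $y\sim P_R$. In both cases,
$$V:=\mathbb E\Delta_R(y)\le64Dr^2L^2/\lambda,\qquad\|\mathbb E\nabla f_R(y)\|\le8\kappa Lr .$$

*Proof.* In Case I we use the stability argument of [24]. Let $\xi$ be the first of the $b$ records. Let $y'$ be the minimizer after $\xi$ is replaced by an independent copy $\xi'$. The gradients of the two objectives differ by at most $2L/b$, so $\|y-y'\|\le2L/(\lambda b)$.

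By symmetry, $\mathbb EF(y,\xi)=\mathbb EF(y',\xi')$ is the expected minimum of the subsample objective, which is at most $f_R(x_R)$. Also $\mathbb Ef_R(y)=\mathbb EF(y',\xi)=\mathbb EF(y,\xi')$. The function $\phi=F(\cdot,\xi)-F(\cdot,\xi')$ is $2L$-Lipschitz, so
$$V\le\tfrac12\,\mathbb E[\phi(y')-\phi(y)]\le\frac{2L^2}{\lambda b}.$$
Stationarity and symmetry give $\mathbb E\nabla F(y,\xi)=0$. Hence
$$\|\mathbb E\nabla f_R(y)\|=\|\mathbb E[\nabla F(y',\xi)-\nabla F(y,\xi)]\|\le2\kappa L/b .$$
Both claims follow from $b\ge1/(4r)$ and $D=1/r$.

In Case II, integration by parts gives $\mathbb E\nabla f_R(y)=0$ and $\mathbb E\langle\nabla f_R(y),y-x_R\rangle=d/\beta$. By convexity, $V\le d/\beta=64d\iota r^2L^2/\lambda$. $\square$

**Lemma 4 (Combining).** Put $\alpha=(8\kappa+64\nu)Lr$. In the ideal experiment,
$$\mathbb E[\Delta_R(z)\mid t]\le\begin{cases}\min\{V,\ \kappa V/a+\alpha^2/(2\lambda)\}&\text{if }t=0,\\[1mm](\kappa^2/t)\min\{V,\ V/a+2\alpha^2/\lambda\}&\text{if }t\ge1.\end{cases}$$

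*Proof.* Let $y\sim P_R$ and $\bar y=\mathbb Ey$. By (2), $\mathbb E\|y-\bar y\|^2\le\mathbb E\|y-x_R\|^2\le2V/\lambda$. Expand the gradient around $\bar y$. The linear term has mean zero, so for every $\xi$,
$$\|\mathbb E\nabla F(y,\xi)-\nabla F(\bar y,\xi)\|\le MV/\lambda\le64\nu Lr\cdot rD\le64\nu Lr.\tag{7}$$
The last step uses $rD\le1$, which makes the bias independent of $d$. Averaging (7) over $R$ and applying Lemma 3 gives $\|\nabla f_R(\bar y)\|\le\alpha$. Thus $\Delta_R(\bar y)\le\alpha^2/(2\lambda)$.

Let $t=0$. Convexity gives $\mathbb E\Delta_R(z)\le V$. Since $\mathbb Ez=\bar y$, smoothness gives
$$\mathbb E\Delta_R(z)\le\Delta_R(\bar y)+\tfrac\mu2\,\mathbb E\|z-\bar y\|^2\le\alpha^2/(2\lambda)+\kappa V/a .$$

Let $t\ge1$, and put $e(\xi)=\nabla F(x_R,\xi)-c(\xi)$. The average of $e$ over $R$ is $-\bar c$. So, given the anchors, $\nabla h(x_R)$ is the mean of $t$ independent centered copies of $e(\xi)$, with $\xi$ uniform on $R$. Because $h$ is $\lambda$-strongly convex,
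$$\mathbb E\Delta_R(z)\le\frac{\mu}{2\lambda^2}\,\mathbb E\|\nabla h(x_R)\|^2\le\frac{\kappa}{2\lambda t}\,\mathbb E\|e(\xi)\|^2.\tag{8}$$
Jensen's inequality and (3) give $\mathbb E\|e(\xi)\|^2\le2\mu V$. Alternatively, split $e(\xi)$ into variance and bias over the $a$ independent anchors. By (3) and (7),
$$\begin{aligned}\mathbb E\|e(\xi)\|^2&\le\frac{2\mu V}a+\mathbb E_\xi\big\|\mathbb E_y\nabla F(y,\xi)-\nabla F(x_R,\xi)\big\|^2\\&\le\frac{2\mu V}a+2\alpha^2+4\mu\Delta_R(\bar y)\le\frac{2\mu V}a+4\kappa\alpha^2 .\end{aligned}$$
Substitute both estimates into (8). $\square$

**Theorem 1 (Certificate).** The learner of Section IV-A and Algorithm 1 form a $(0,\delta)$-certified pair. In Case I they are $(0,0)$-certified.

*Proof.* The model $\mathcal A(R)$ is the output of Algorithm 1 on dataset $R$ and the empty request. Apply Lemma 2 to $(S,U)$ and to $(R,\emptyset)$. The ideal experiment is the same for both. In Case I the two output laws coincide. In Case II they are within total variation distance $0.8\eta\le\delta$. All clients return the same point, so the conclusion holds for the whole tuple of models. $\square$

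**Theorem 2 (Utility).** For every dataset and every request,
$$\mathbb E\Delta_S(\widetilde x)=O\left(\frac{L^2r^2}\lambda\Big(1+\frac{\kappa^2}{k+1}\min\Big\{D,\ \frac Da+\kappa^2+\nu^2\Big\}\Big)\right).\tag{9}$$
If $k=0$, then moreover
$$\mathbb E\Delta_S(\widetilde x)=O\left(\frac{L^2r^2}\lambda\min\Big\{D,\ \frac{\kappa D}a+\kappa^2+\nu^2\Big\}\right).\tag{10}$$
The bounds given by the first entry of each minimum do not need a Lipschitz Hessian.

Since $D\le1/r$, the bound (10) is always $O(L^2r/\lambda)$. For $a=\lceil D\rceil$ it is $O((\kappa^2+\nu^2)L^2r^2/\lambda)$, which involves none of $d$, $\epsilon$ and $\delta$.

*Proof.* If line 5 replaces $z$ by $x^\circ$, then $\|z-x_R\|>2L/\lambda$ by (4). In that event $\Delta_R(z)>2L^2/\lambda\ge\Delta_R(x^\circ)$. So line 5 never increases $\Delta_R$. Also, every output lies within $6L/\lambda$ of $x_R$, and hence satisfies $\Delta_R(\widetilde x)\le18\kappa L^2/\lambda$.

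By Lemma 2, the real value of $\mathbb E\Delta_R(\widetilde x)$ exceeds the ideal one by at most $2r^2L^2/\lambda$ in Case I. In Case II the excess is at most $0.4\eta\cdot18\kappa L^2/\lambda\le8r^2L^2/\lambda$.

For $k=0$, Lemmas 3, 4 and 1 now give (10). For general $k$, both bounds in Lemma 4 are at most $\frac{2\kappa^2}{t+1}\min\{V,\ V/a+2\alpha^2/\lambda\}$. For $t\sim\mathrm{Bin}(k,1/2)$ we have $\mathbb E\frac1{t+1}\le\frac2{k+1}$. This gives (9). $\square$

**Remark 2 (Population risk).** Suppose the records are i.i.d. The stability argument of Lemma 3 bounds the expected population excess risk of $x_S$ by $2L^2/(\lambda|S|)$. By (2), that of $\widetilde x$ is at most $2\kappa\,\mathbb E\Delta_S(\widetilde x)+4\kappa L^2/(\lambda|S|)$. With $a=\lceil D\rceil$ and bounded condition numbers, this has order $1/|S|+r^2$. It is the rate that [3] obtains, on a bounded domain and for $\epsilon\lesssim d$, using the whole dataset.

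To compare with a lower bound stated in bits, we must round the stored state.

**Lemma 5 (Finite precision).** Let $\delta>0$. Theorems 1 and 2 hold for a version of the scheme with memory $(k,s)$, where $s=\widetilde O(ad+k)$.

*Proof.* Let $\tau=c_1\eta^2/\ell$ for a small absolute constant $c_1$. Fix a $(\tau L/\lambda)$-net of the ball of radius $L/(\tau\lambda)$ around $x^\circ$, with at most $(3/\tau^2)^d$ points. Make three changes.

- Replace each anchor by a nearest net point.
- Before forming the sums in Step 3, round each record's gradient to a fixed cubic lattice, with error at most $\tau L$.
- Store the loss differences with error at most $\tau L^2/\lambda$.

Gradients at net points have norm at most $2L+\kappa L/\tau$. So an anchor, its gradient sum and its loss difference take $O(d\log(\kappa d|S|/\tau))$ bits. In Case I each anchor also needs $b\le d\iota$ identifiers, and in both cases the marked records need $k$ identifiers. Since $\ell=O(a+\iota)$, the total is $\widetilde O(ad+k)$.

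Subtracting the rounded gradients on $U$ gives exactly the sum of the rounded gradients on $R$. The output is therefore still a fixed function of $R$, the accepted anchors and the kept records. In Case I the acceptance rule is unchanged, so the certificate stays exact.

Now run the rounded and unrounded schemes with the same random numbers. Lemma 3, applied to $S$, and (4) give $\mathbb E\|y_j-x^\circ\|^2=O(L^2/\lambda^2)$. So all anchors lie in the ball, except with probability $O(\ell\tau^2)$. When they do, each $p_j$ in Case II changes by $O(\beta r\tau L^2/\lambda)=O(\tau/r)$.

Outside an event of probability $O(\ell\tau/r)\le\eta/20$, all anchors thus lie in the ball and both runs accept the same ones. The distance $0.4\eta$ in Lemma 2 grows to at most $0.45\eta$, which preserves Theorem 1. Outside the same event, $z$ moves by a vector $u$ of norm $O(\kappa\tau L/\lambda)$, and
$$\Delta_R(z+u)\le2\Delta_R(z)+\mu\|u\|^2=2\Delta_R(z)+O(r^2L^2/\lambda).$$
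The exceptional event contributes $O(\eta\kappa L^2/\lambda)=O(r^2L^2/\lambda)$. The proof of Theorem 2 therefore goes through. $\square$

### B. A Matching Lower Bound

**Theorem 3.** There is an absolute constant $c>0$ with the following property. Let $N,d\ge1$, $1\le m\le n/2$, $r=m/n$, $k,s\ge0$ and $L,\lambda>0$. There is a family of losses satisfying Assumption 1 with $\kappa=3$ and $\nu=4$ on which every $(1,1/4)$-certified pair with memory $(k,s)$ satisfies
$$\sup_{S,U}\ \mathbb E\Delta_S(\widetilde x)\ \ge\ c\,\frac{L^2r^2}\lambda\left(1+\frac{d\,\min\{d,1/r\}}{(k+1)(s+d)}\right).$$
The supremum ranges over instances in which each client holds $n$ records and deletes $m$.

The proof hides a random matrix in the curvature of the losses. Each of many possible requests moves the minimizer along one column of this matrix. The certificate prevents the unlearner's error from concentrating on the support of that column. An accurate unlearner would therefore reveal more columns than its memory can describe.

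*Proof.* Take $L=1$, $\lambda=1/2$, $\mu=3/2$ and $M=1$. The general case follows by replacing $F(x)$ with $\frac{L^2}{2\lambda}F(2\lambda x/L)$. Symbols introduced in this proof are local to it. Let $\mathcal R$ be the supremum, which we may assume finite, and put
$$H=\min\{d,n/m\},\qquad\Lambda=\frac{Hd}{(k+1)(s+d)}.$$
In every instance below, all clients hold the same list of $n$ losses and delete the same positions.

**Step 1 (The term $r^2$).** This step is a standard two-point argument; compare [3]. In $S^\pm$, the first $m$ losses are $\frac12\|x\|^2\mp x_1$ and the others are $\frac12\|x\|^2$. The minimizers are $\pm re_1$. Deleting the first $m$ positions leaves the same set $R$ in both datasets.

The average model of $\mathcal A(R)$ lies in one of the half-spaces $\{x_1\le0\}$ and $\{x_1\ge0\}$ with probability at least $1/2$. Say it is the first. By the certificate, the unlearned model on $S^+$ lies there with probability at least $1/(4e)$. Hence
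$$\mathcal R\ge r^2/(8e).\tag{11}$$
This proves the theorem if $\Lambda<10^4$. Assume from now on that $\Lambda\ge10^4$.

**Step 2 (A random instance).** Define
$$g=\lfloor H/128\rfloor,\qquad K=\lceil8(s+d)/g\rceil,\qquad B=\lfloor d/(2K)\rfloor,\qquad J=2(k+1).$$
Since $H\ge\Lambda(k+1)$, we have $g\ge H/256$ and $2J\le n$. Also $K\le9(s+d)/g\le2304\,d/\Lambda\le d/2$. It follows that
$$d/4\le BK\le d/2,\qquad B\le g\le BK/32,\qquad B/J\ge\Lambda/(72\cdot256).\tag{12}$$

Let $p,q\in\mathbb R^{BK}$ be two disjoint groups of coordinates of $x$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,2]$ and to $0$ on $[4,\infty)$. The first three derivatives of $x\mapsto\chi(\|x\|^2)\,q^\top Wp$ have operator norm at most $C_\chi\|W\|$, where $C_\chi$ does not depend on $d$. Put $\theta=\min\{1/2000,\ 1/(2C_\chi)\}$.

Let $Z_1,\dots,Z_J$ be independent block-diagonal matrices. Each has $B$ blocks of size $K\times K$, with independent $\mathcal N(0,1/K)$ entries. Obtain $\widehat Z_t$ from $Z_t$ by setting to zero every block of operator norm above $1/\theta$. Put $W_t=\theta^2\widehat Z_t$, so that $\|W_t\|\le\theta$. Independently, draw labels $i_1,\dots,i_g$ independently and uniformly from $[BK]$. Fill fixed positions of the list as follows.

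- For each $t\in[J]$, use $\lfloor n/(2J)\rfloor$ copies of $\frac12\|x\|^2-\chi(\|x\|^2)\,q^\top W_tp$.
- For each $j\in[g]$, use $m$ copies of $\frac12\|x\|^2-p_{i_j}$. These positions form the request $U_j$.
- Fill the other positions with $\frac12\|x\|^2$. Let $m$ of them form the request $U_0$.

There is room because $(g+1)m\le n/2$. These losses and those of Step 1 satisfy Assumption 1 with the stated constants.

**Step 3 (The retained minimizers).** Let $\bar W$ and $\bar Z$ be the averages of the $W_t$ and of the $Z_t$. Put
$$\gamma=\frac{J\lfloor n/(2J)\rfloor}{n-m}\in[\tfrac14,1],\qquad r'=\frac m{n-m}\in[r,2r],\qquad b_j=r'\sum_{l\in[g]\setminus\{j\}}e_{i_l}.$$
For $0\le j\le g$ and $\|x\|^2\le2$, the objective after deleting $U_j$ is
$$\tfrac12\|x\|^2-\gamma\,q^\top\bar Wp-\langle b_j,p\rangle .$$
The stationary point of this quadratic has norm at most $2\|b_j\|\le4gr<1$. It is therefore the retained minimizer, which we call $x^{(j)}$. The equations $p=b_j+\gamma\bar W^\top q$ and $q=\gamma\bar Wp$ give
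$$q^{(j)}=\gamma(I-\gamma^2\bar W\bar W^\top)^{-1}\bar Wb_j .$$
For $j\ge1$, let $\Pi_j$ project onto the $K$ coordinates of $q$ in the block containing $i_j$. Since $\bar W$ is block diagonal,
$$u_j:=\frac{\Pi_j(x^{(0)}-x^{(j)})}{r'\gamma\theta^2}=(I-\gamma^2\bar W\bar W^\top)^{-1}\,\frac1J\sum_t\widehat Z_te_{i_j}.$$

We claim that $u_j$ is close to the Gaussian column $\bar Ze_{i_j}$. A single block $G$ satisfies $\mathbb P(\|G\|>2+u)\le e^{-Ku^2/2}$ for $u\ge0$ [28, Thm. II.13]. Hence $\mathbb E\|G\|^4\le(2+8^{1/4})^4\le200$, and so $\mathbb E[\|G\|^2\mathbf 1\{\|G\|>1/\theta\}]\le200\theta^2$.

Given $i_j$, the vectors $(Z_t-\widehat Z_t)e_{i_j}$ are independent and symmetric, with second moment at most $200\theta^2$. The vectors $\widehat Z_te_{i_j}$ are independent and symmetric, with second moment at most $1$. Finally, $\|(I-\gamma^2\bar W\bar W^\top)^{-1}-I\|\le\theta$. Together these facts give
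$$\mathbb E\|u_j-\bar Ze_{i_j}\|^2\le(\sqrt{200}+1)^2\theta^2/J\le256\,\theta^2/J.\tag{13}$$

**Step 4 (The errors are spread out).** Generate the stored state once. Run $\mathcal G$ on that state with each of $U_0,\dots,U_g$, using independent random seeds. Let $\widetilde x^{(j)}$ be the outputs, and put $E_j=\widetilde x^{(j)}-x^{(j)}$. By (2) and Lemma 1,
$$\mathbb E\|E_j\|^2\le8\mathcal R+32r^2=:\sigma^2 .$$
Call $j\in[g]$ *good* if the following six conditions hold.

1. The label $i_j$ differs from all the other labels.
2. The block of $i_j$ contains at most $64g/B$ labels, counted with multiplicity.
3. $\|u_j-\bar Ze_{i_j}\|^2\le8192\,\theta^2/J$.
4. $\|E_j\|^2\le32\sigma^2$.
5. $\|\Pi_jE_j\|^2\le96\|E_j\|^2/B$.
6. $\|\Pi_jE_0\|^2\le2048\,\sigma^2/B$.

Each of conditions 1–4 fails with probability at most $1/32$. For condition 1 this follows from (12). For the other three it is Markov's inequality, where the count in condition 2 has mean at most $1+g/B\le2g/B$.

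Condition 5 is where the certificate enters. For each fixed dataset, apply Definition 1 to the event that the average model lies in
$$\mathcal W=\{x:\ \|\Pi_j(x-x^{(j)})\|^2>96\|x-x^{(j)}\|^2/B\}.$$
Neither $S\setminus U_j$ nor $x^{(j)}$ depends on $i_j$. For a fixed $x$, fewer than $B/96$ blocks satisfy the inequality defining $\mathcal W$. After averaging over $i_j$, the output of $\mathcal A(S\setminus U_j)$ thus lies in $\mathcal W$ with probability at most $1/96$. So condition 5 fails with probability at most $e/96+1/4\le1/32+1/4$.

For condition 6, the sum of $\|\Pi_jE_0\|^2$ over the indices satisfying condition 2 is at most $(64g/B)\|E_0\|^2$. So the expected number of those indices that violate condition 6 is at most $g/32$.

The expected number of good indices is therefore at least $g(1-\frac6{32}-\frac14)\ge g/2$. Consequently,
$$\mathbb P(\text{at least }g/4\text{ indices are good})\ge1/4.\tag{14}$$

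**Step 5 (Counting states).** Suppose that $\sigma\le r\theta^2\sqrt{B/J}/8080$. Put
$$\widehat u_j=\frac{\Pi_j(\widetilde x^{(0)}-\widetilde x^{(j)})}{r'\gamma\theta^2}.$$
For a good index, conditions 3–6 give
$$\|\widehat u_j-\bar Ze_{i_j}\|\le\frac{91\theta}{\sqrt J}+\frac{404\,\sigma}{r\theta^2\sqrt B}\le\frac1{10\sqrt J}.\tag{15}$$

Condition on the labels and on the seeds of $\mathcal G$, which are independent of the matrices. Fix any string $\omega\in\{0,1\}^s$. Consider the estimates $\widehat u_j$ obtained by running $\mathcal G$ on this string, whether or not it is the one actually stored. The labels determine the deleted records. So these estimates depend on the matrices only through the records selected by $\omega$, and thus on a fixed set of at most $k$ of the $Z_t$. Condition on those matrices as well.

Fix a set $I\subseteq[g]$ with distinct labels and $|I|\ge g/4$. The estimates are now constants. The columns $\bar Ze_{i_j}$, $j\in I$, are independent $K$-dimensional isotropic Gaussians, with variance at least $(J-k)/(J^2K)\ge1/(2JK)$ per coordinate. The unit ball of $\mathbb R^K$ has volume at most $(2\pi e/K)^{K/2}$. Bounding the density by its maximum, each column falls in a given ball of radius $1/(10\sqrt J)$ with probability at most $(2e/100)^{K/2}\le4^{-K}$.

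Take a union bound over $\omega$ and $I$. The probability that (15) holds for at least $g/4$ indices with distinct labels is at most
$$2^{s+g}\,4^{-Kg/4}\le2^{s+g-4(s+d)}\le2^{-3d}<1/4 .$$
This contradicts (14).

Hence $\sigma>r\theta^2\sqrt{B/J}/8080$. By (12), $8\mathcal R+32r^2\ge c'r^2\Lambda$ for an absolute constant $c'>0$. Combining this with (11) gives $\mathcal R\ge cr^2(1+\Lambda)$. $\square$

**Corollary 1 (Optimal trade-off).** Fix constants $\kappa\ge3$ and $\nu\ge4$. Let $\epsilon\in[0,1]$ and $\delta\in(0,1/4]$. Suppose each client holds $n$ records and deletes $m=rn$, where $1\le m\le n/2$. There is $s_0=\widetilde O(d)$ such that, for all $k\ge0$ and $s\ge s_0$, the minimax risk of $(\epsilon,\delta)$-certified pairs with memory $(k,s)$ under Assumption 1 is
$$\widetilde\Theta\left(\frac{L^2r^2}\lambda\Big(1+\frac{d\,\min\{d,1/r\}}{(k+1)\,s}\Big)\right).$$

*Proof.* Theorem 3 gives the lower bound. By Lemma 5, there is $s_0=\widetilde O(d)$, with $s_0\ge d$, such that our scheme uses at most $as_0$ bits whenever it marks at most $d$ records. Run it with $\min\{k,d\}$ records and $a=\min\{\lceil D\rceil,\lfloor s/s_0\rfloor\}$. Since $D\le\iota\min\{d,1/r\}$, the upper bound follows from (9). $\square$

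### C. General Convex Loss

As in [1] and [2], we treat convex losses by regularization.

**Corollary 2.** Let the losses be convex, $\mu$-smooth and $L$-Lipschitz on $\mathbb R^d$, and let $A>0$. There is a $(0,0)$-certified pair such that, for every $x$ with $\|x\|\le A$,
$$\mathbb Ef_S(\widetilde x)-f_S(x)=O(LA\sqrt r).$$
It stores $O(\log(1/r))$ models, $O(r^{-1}\log(1/r))$ identifiers and no records.

*Proof.* Add $\frac\lambda2\|x\|^2$ to each loss. Differences of losses do not change, so Assumption 1 holds with smoothness $\mu+\lambda$, apart from the Hessian condition. Run the scheme with $\delta=0$, $a=1$ and $k=0$. Theorem 1 and the first entry of (10) do not use the Hessian condition. They give an exact certificate and
$$\mathbb Ef_S(\widetilde x)-f_S(x)\le O(L^2r/\lambda)+\lambda A^2/2 .$$
Take $\lambda=L\sqrt r/A$. $\square$

## VI. Conclusion

For bounded condition numbers, we have determined the risk of certified unlearning as a function of memory, up to logarithmic factors. Matching retraining is possible when $(k+1)s$ reaches order $d\min\{d,n/m\}$, and impossible well below that level. Filtering stored models achieves this with $\epsilon=0$, and the record-free version needs a single broadcast.

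The results are theoretical, and we report no experiments. The certificate covers the released models after one batch of deletions, with a budget known at training time. It does not cover the stored state or requests chosen after seeing a model. The dependence on $\kappa$ and $\nu$ may not be optimal. Finally, a record in our lower bound can contain a whole matrix, so a better trade-off may be possible when every record has size $O(d)$.
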